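\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.7cm]{geometry}
\def\no{\noindent}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}[section]

\begin{document}

\begin{center}
{\bf\Large A Short Proof of the Chi-squared Limits of the\\[1mm]
Partial Penalized Likelihood Ratio Test}\\[3mm]
Claude. Autonomous unpublished manuscript
\end{center}

\begin{center}{\large\bf Abstract}\end{center}

Wang and Cui (2013) showed that, when $p^5/n\to0$, the partial penalized
likelihood ratio statistic is asymptotically chi-squared under the null
hypothesis and noncentral chi-squared under local alternatives. We give a short
and self-contained proof of both results at the same rate. One Hessian bound and
two comparisons of function values show that the square root of the statistic is
within $o_p(1)$ of the length of the standardized efficient score. The proof uses
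no asymptotic expansion or limit law of an estimator, and the local alternatives
need no separate argument.

\vskip 3mm
\no{\bf Key Words:} Efficient score, Local alternatives, Partial penalized
likelihood, SCAD, Wilks' theorem

\no{\bf MSC (2020):} 62F03, 62F05

\section{Introduction}\label{sec1}

Nonconcave penalized likelihood, for instance with the SCAD penalty, estimates a
sparse parameter and sets its small components to zero (Fan and Li, 2001; Fan and
Peng, 2004). This is harmful in testing, because a signal of order $n^{-1/2}$ is
set to zero as well. Wang and Cui (2013) therefore left the tested components
unpenalized, and recovered the classical limit laws of the likelihood ratio.

Specifically, let $V_1,\ldots,V_n$ be iid with density $f(V,\beta_0)$, where
$\beta_0\in\Omega\subset{\bf R}^p$ and $p$ may grow with $n$. Write
$\beta_0=(\beta_{01}^T,\beta_{021}^T,0^T)^T$, where $\beta_{01}$ has fixed
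dimension $d$ and $\beta_{021}$ consists of $s$ nonzero entries. The first $d+s$
coordinates are called active and the others inactive. The problem is to test
\begin{equation}\label{hyp}
H_0:\beta_{01}=0\qquad\mbox{vs.}\qquad H_1:\beta_{01}\ne0 .
\end{equation}
The main result of Wang and Cui, their Theorems 1 and 2, is that the partial
penalized likelihood ratio statistic $T_n$ tends to $\chi^2_d$ under $H_0$, and to
a noncentral $\chi^2_d$ when $\beta_{01}=\delta n^{-1/2}$.

Their proof follows Fan and Peng (2004), to whom they refer for the rate and the
oracle property of the estimator. They derive linear expansions of the restricted
and unrestricted estimators, expand the objective to third order between the two,
and reduce the result to a quadratic form in a projection matrix. A further
expansion of the score treats the alternatives. Shi et al.\ (2019) and Jacobson
(2025) allow much larger $p$ in generalized linear models, and they too obtain the
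law of the statistic from an asymptotic analysis of the two estimators.

In this article we compare the two maximum values directly. On the active
coordinates, the objective is a quadratic plus a remainder with Lipschitz constant
$o_p(1)$. Suppose that we move in a direction orthogonal, for the Fisher
information, to the active nuisance coordinates. The change in the quadratic then
does not depend on the nuisance value from which we start. Moving the unrestricted
maximizer onto the null hypothesis in this way bounds $T_n$ from above. Moving the
restricted maximizer off it bounds $T_n$ from below, and the two bounds agree in
the limit.

The ingredients have known sources. The two-sided comparison along a least
favorable direction is the device of Murphy and van der Vaart (1997, 2000) for
profile likelihoods. The uniform linear approximation of the gradient is taken
from Andresen and Spokoiny (2014), who treat unpenalized likelihoods under
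exponential moment conditions. A square-root form of Wilks' theorem, derived
through an expansion of the estimator, appears in Spokoiny (2017). Our treatment
of the rate and of the inactive coordinates follows Fan and Li (2001) and Fan and
Lv (2011). Our contribution is to show that one elementary bound supports all of
these steps, with the penalty and the local alternative included, so that the
expansions can be dropped. No result of these papers is assumed.

Section \ref{sec2} defines the statistic and explains two conventions. Section
\ref{sec3} states the theorems, and Section \ref{sec4} compares the proofs. The
regularity conditions and the complete proof are in the Appendix.

\section{Partial penalized likelihood and two toy examples}\label{sec2}

\subsection{Partial penalized likelihood and its test}\label{sec21}

Let $p_\lambda$ be a nonnegative penalty with $p_\lambda(0)=0$, and put
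\[
L_n(\beta)=\sum_{i=1}^n\log f(V_i,\beta),\qquad
PQ_n(\beta)=L_n(\beta)-n\sum_{j=d+1}^p p_\lambda(|\beta_j|).
\]
Let $\Omega_0=\{\beta\in\Omega:\beta_1=\cdots=\beta_d=0\}$. The statistic for
(\ref{hyp}) is
\begin{equation}\label{stat}
T_n=2\{PQ_n(\hat\beta)-PQ_n(\tilde\beta)\}.
\end{equation}
Here, as in the proofs of Wang and Cui, $\hat\beta$ and $\tilde\beta$ are local
maximizers of $PQ_n$ on $\Omega$ and $\Omega_0$ that are root-$(n/p)$-consistent
and sparse. That is, they lie within $O_p(\sqrt{p/n})$ of $\beta_0$, and their
inactive coordinates vanish with probability tending to one. Lemma \ref{lem2} in
the Appendix proves that such maximizers exist and are asymptotically unique. It
also proves that, for penalties such as SCAD, every root-$(n/p)$-consistent local
maximizer is sparse. The rates are
\begin{equation}\label{rates}
p^5/n\to0,\qquad \sqrt{n/p}\,\lambda\to\infty .
\end{equation}

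\subsection{Two toy examples}\label{sec22}

We have made two conventions of Wang and Cui explicit. Their condition on
$\lambda$ in (\ref{rates}) appears in their Lemma 2, on which both theorems rest,
but is not repeated in the theorems. Also, they write $T_n$ with suprema over
$\Omega$ and $\Omega_0$, but evaluate these at the local maximizers above. The
result is false if either convention is simply dropped. Both examples below have
$\beta_0=0$ and satisfy the regularity conditions of the Appendix.

\begin{example}\rm (Small $\lambda$) Let $p=2$, $d=1$,
$V\sim N((\beta_1+\beta_2,\beta_2)^T,I_2)$ and $p_\lambda(\theta)=\lambda\theta$
with $\lambda=n^{-1/2}$. With $(X,Y)^T=\sqrt n\,\bar V\sim N(0,I_2)$, direct
maximization gives
\[
T_n=X^2+(|Y|-1)_+^2-\tfrac12(|X+Y|-1)_+^2 .
\]
This law does not depend on $n$. Its mean is
$1+E(|Y|-1)_+^2-E(|Y|-2^{-1/2})_+^2<1$, so it is not $\chi^2_1$.
\end{example}

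\begin{example}\rm (Global suprema) Let $p=d=1$, $\Omega=(-\pi,\pi)$ and
$V\sim N(g(\beta),I_2)$, where $g(\beta)=(\sin\beta,\sin\beta\cos\beta)^T$ is
injective and traces a figure eight. With $X=\sqrt n\,\bar V$, the statistic built
from global suprema is $\|X\|^2-{\rm dist}^2(X,\sqrt n\,g(\Omega))$. On bounded
sets $\sqrt n\,g(\Omega)$ converges to a pair of perpendicular lines. The limit is
therefore the larger of two independent $\chi^2_1$ variables. This effect of a
crossing point is well known; see Drton (2009).
\end{example}

\section{Limiting distributions of the test}\label{sec3}

Partition the active block of the Fisher information $I(\beta_0)$ as
\[
\begin{pmatrix}C_{11}&C_{12}\\ C_{21}&C_{22}\end{pmatrix},
\qquad\mbox{and put}\qquad C_{11.2}=C_{11}-C_{12}C_{22}^{-1}C_{21},
\]
where $C_{11}$ is $d\times d$ and $C_{22}$ is $s\times s$. The theorems of Wang
and Cui are as follows.

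\begin{theorem}\label{th1}
Assume (\ref{rates}) and conditions (A)--(H), (E$'$), (F$'$) of the Appendix.
Under $H_0$, $T_n\to\chi^2_d$ in distribution.
\end{theorem}

\begin{theorem}\label{th2}
Assume the same conditions, and let $\beta_{01}=\delta n^{-1/2}$ for a fixed
$\delta\in{\bf R}^d$. With $\gamma=\delta^TC_{11.2}\delta$,
\[
\sup_x\big|P(T_n\le x)-P\{\chi^2_d(\gamma)\le x\}\big|\to0 .
\]
\end{theorem}

We use distribution functions because $\gamma$ may vary with $n$. If $\gamma$ is
constant, the conclusion is $T_n\to\chi^2_d(\gamma)$ in distribution. The next two
remarks are by-products, verified at the end of the Appendix and not used for the
theorems.

\begin{remark}\label{rem1}\rm
Suppose that $\Omega$ is convex, $L_n$ is concave and the penalty is SCAD. Let $m$
be the smallest absolute entry of $\beta_{021}$. If also
$\lambda^2\sqrt{ns/p}=O(m)$, then $\hat\beta$ and $\tilde\beta$ are the global
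maximizers with probability tending to one, so the theorems hold with global
suprema. For the linear and logistic models simulated by Wang and Cui, the extra
condition is $\lambda=O\{(p/n)^{1/4}\}$.
\end{remark}

\begin{remark}\label{rem2}\rm
The assumption that $d$ is fixed can be removed. Theorem \ref{th2} holds for any
sequence $1\le d\le p$, provided that $\|\delta\|=O(\sqrt p)$.
\end{remark}

\section{Conclusion and discussion}\label{sec4}

Both theorems come from the inequality (\ref{root}), which bounds the distance
between $\sqrt{T_n}$ and the length of a sum of independent $d$-vectors. The two
comparisons that prove it replace Lemmas 2(ii), 3 and 4 of Wang and Cui, their
projection calculation and their separate treatment of alternatives. They use only
that the estimators are maximizers, are sparse and converge at rate $\sqrt{p/n}$.
These facts, for which Wang and Cui refer to Fan and Peng, follow here from the
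same Hessian bound.

It matters that we bound the slope of the remainder and not its size. On a
root-$(n/p)$ neighborhood, condition (C) bounds the cubic remainder itself by
$O_p(p^3/\sqrt n)$, so replacing the objective uniformly by a quadratic would call
for $p^6/n\to0$. Its slope, in units of $n^{-1/2}$, is $O_p(p^{5/2}/\sqrt n)$,
which gives exactly the rate in (\ref{rates}). We do not claim that this rate is
optimal.

\section*{Appendix: Proofs of theorems}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

We restate the conditions of Wang and Cui with their labels. Constants do not
depend on $n$, expectations are taken under $\beta_0$, and $\partial_j$ is the
derivative in the $j$th coordinate. We write $\|\cdot\|$ for the Euclidean or
operator norm and $\|\cdot\|_F$ for the Frobenius norm.

\medskip
\no{\bf(A)} The model is identifiable and has a common support. At $\beta_0$,
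$E\nabla\log f=0$ and
$I(\beta_0):=E\{\nabla\log f\,(\nabla\log f)^T\}=-E\nabla^2\log f$.

\no{\bf(B)} The eigenvalues of $I(\beta_0)$ lie between constants $C_1>0$ and
$C_2$. At $\beta_0$, for all $j,k$,
$E(\partial_j\log f\,\partial_k\log f)^2<C_3$ and
$E(\partial_j\partial_k\log f)^2<C_4$.

\no{\bf(C)} On a large enough open set $\omega\subset\Omega$ containing $\beta_0$,
almost surely the third derivatives exist and
$|\partial_j\partial_k\partial_l\log f(V,\beta)|\le M_{jkl}(V)$, where
$EM_{jkl}^2<C_5$.

\medskip
\no Of ``large enough'' we need only that, for each fixed $R$, $\omega$ eventually
contains the ball of radius $R\sqrt{p/n}$ about $\beta_0$. Let $a_n$ and $b_n$ be
the maxima of $|p'_\lambda(|\theta|)|$ and $|p''_\lambda(|\theta|)|$, and $m$ the
minimum of $|\theta|$, over the entries $\theta$ of $\beta_{021}$. If $s=0$, set
$a_n=b_n=0$ and $m=\infty$.

\medskip
\no{\bf(D)} $\liminf_n\liminf_{\theta\to0+}p'_\lambda(\theta)/\lambda>0$.

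\no{\bf(E)} $a_n=O(n^{-1/2})$;\quad {\bf(E$'$)} $a_n=o(1/\sqrt{np})$.

\no{\bf(F)} $b_n\to0$;\quad {\bf(F$'$)} $b_n=o(1/\sqrt p)$.

\no{\bf(G)} For some constants $C,D>0$,
$|p''_\lambda(\theta_1)-p''_\lambda(\theta_2)|\le D|\theta_1-\theta_2|$ whenever
$\theta_1,\theta_2>C\lambda$.

\no{\bf(H)} $m/\lambda\to\infty$.

\medskip
\no By (D), there are $c>0$ and $\tau_n>0$ such that $p'_\lambda\ge c\lambda$ on
$(0,\tau_n)$ for large $n$. For SCAD one can take $\tau_n=\lambda$.

Throughout, $\beta_{01}=\delta n^{-1/2}$, so that $H_0$ is the case $\delta=0$. We
use local coordinates centered on the null hypothesis:
\[
\beta=\beta_*+u/\sqrt n,\qquad \beta_*=(0^T,\beta_{021}^T,0^T)^T .
\]
The true value corresponds to $u=\bar\delta:=(\delta^T,0^T)^T$. Let
$B=\{u:\|u\|\le r\}$, where $r/\sqrt p\to\infty$ so slowly that
$\beta_*+B/\sqrt n\subset\omega$ for large $n$ and
\begin{equation}\label{slow}
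r^2p^{3/2}/\sqrt n\to0,\qquad rb_n\to0,\qquad r/(\sqrt n\lambda)\to0 .
\end{equation}
This is possible by (\ref{rates}), (C) and (F$'$). Put
\[
\ell(u)=L_n(\beta)-n\sum_{j=d+1}^{d+s}p_\lambda(|\beta_j|),\qquad
J=I(\beta_0),\qquad S=n^{-1/2}\nabla L_n(\beta_0)+J\bar\delta .
\]
Since $S$ has mean $J\bar\delta$ and covariance $J$, we have $\|S\|=O_p(\sqrt p)$.

\begin{lemma}\label{lem1}
We have
\[
\eta:=\sup_{u\in B}\|\nabla^2\ell(u)+J\|=o_p(1/r),\qquad
\varepsilon:=\sup_{u\in B}\|\nabla\ell(u)-S+Ju\|=o_p(1).
\]
Moreover, whenever $v$ and $v+w$ lie in $B$,
\begin{equation}\label{incr}
\big|\ell(v+w)-\ell(v)-w^T(S-Jv)+\tfrac12w^TJw\big|\le\varepsilon\|w\| .
\end{equation}
\end{lemma}

\no{\bf Proof.}\quad For large $n$ we have $\bar\delta\in B$, so
$\|\beta-\beta_0\|\le2r/\sqrt n=o(\lambda)$ on $B$. By (H), the coordinates
penalized in $\ell$ then exceed $C\lambda$ in absolute value, and (G) applies. Let
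$M^2=n^{-1}\sum_i\sum_{j,k,l}M_{jkl}^2(V_i)$. The mean value theorem and the
Cauchy--Schwarz inequality give
\[
\eta\le\|n^{-1}\nabla^2L_n(\beta_0)+J\|_F+b_n+2(M+D)r/\sqrt n .
\]
By (A)--(C), the first term has second moment at most $C_4p^2/n$, and
$EM^2\le C_5p^3$. Hence $r\eta=o_p(1)$ by (\ref{slow}).

At $u=\bar\delta$ only the penalty contributes to $\nabla\ell(u)-S+Ju$, and the
norm of this vector is at most $\sqrt{ns}\,a_n$. Thus
$\varepsilon\le\sqrt{ns}\,a_n+2r\eta=o_p(1)$ by (E$'$). Integrating the gradient
from $v$ to $v+w$ gives (\ref{incr}). \hfill$\Box$

\medskip
Let $U$ be the space of vectors whose inactive coordinates vanish, so that
$PQ_n=\ell$ on $U$. Write $u_{[d]}=(u_1,\ldots,u_d)^T$ and
$U_0=\{u\in U:u_{[d]}=0\}$. Let $\hat u$ and $\tilde u$ maximize $\ell$ on the
compact sets $B\cap U$ and $B\cap U_0$. The next lemma identifies them with the
estimators in (\ref{stat}).

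\begin{lemma}\label{lem2}
Both $\|\hat u\|$ and $\|\tilde u\|$ are $O_p(\sqrt p)$. With probability tending
to one, $\hat\beta=\beta_*+\hat u/\sqrt n$ and
$\tilde\beta=\beta_*+\tilde u/\sqrt n$ are local maximizers of $PQ_n$ on $\Omega$
and $\Omega_0$, and any given sparse root-$(n/p)$-consistent local maximizers
coincide with them. If $\sqrt{n/p}\,\tau_n\to\infty$, as for SCAD, the word
``sparse'' can be omitted.
\end{lemma}

\no{\bf Proof.}\quad Both points satisfy $\ell(u)\ge\ell(0)$. By (\ref{incr}) with
$v=0$, this forces $C_1\|u\|\le2(\|S\|+\varepsilon)=O_p(\sqrt p)$. So, with
probability tending to one, both are interior to $B$, $\eta<C_1$, and by
(\ref{slow})
\[
\sup_{B}\|\nabla\ell\|\le\|S\|+C_2r+\varepsilon<c\sqrt n\lambda .
\]
Work on this event. For an inactive coordinate with $0<|\beta_j|<\tau_n$, the
penalty $np_\lambda(|u_j|/\sqrt n)$ has slope at least $c\sqrt n\lambda$ in
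$|u_j|$. Within $B$, moving such a coordinate toward zero therefore strictly
increases $PQ_n$.

For $u$ close to $\hat u$, setting the inactive coordinates to zero thus does not
decrease $PQ_n$. It leads to a point of $B\cap U$, where $PQ_n\le\ell(\hat u)$.
Hence $\hat\beta$ is a local maximizer, and the same argument applies to
$\tilde\beta$ on $\Omega_0$.

Any root-$(n/p)$-consistent estimator has $u\in B$ with probability tending to
one. Since $\eta<C_1$, $\ell$ is strictly concave on $B$ and has only one local
maximizer on each of $B\cap U$ and $B\cap U_0$. This gives the coincidence. If
$\sqrt{n/p}\,\tau_n\to\infty$, the inactive coordinates of such an estimator lie in
$(-\tau_n,\tau_n)$ with probability tending to one, so at a local maximizer they
vanish. \hfill$\Box$

\medskip
\no{\bf Proof of Theorems \ref{th1} and \ref{th2}.}\quad Write $K=C_{11.2}$, which
is positive definite with $\|K\|\le C_2$. Define
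\[
W=\begin{pmatrix}I_d\\-C_{22}^{-1}C_{21}\\0\end{pmatrix}K^{-1/2},\qquad
Z=W^TS,\qquad e=\varepsilon/\sqrt{C_1}.
\]
Block multiplication gives $W^TJu=K^{1/2}u_{[d]}$ for $u\in U$. In particular,
$W^TJv=0$ for $v\in U_0$, and $W^TJW=I_d$, whence $\|W\|\le C_1^{-1/2}$. For
$v\in U_0$ and $t\in{\bf R}^d$ with $v,v+Wt\in B$, inequality (\ref{incr}) becomes
\begin{equation}\label{move}
\big|\ell(v+Wt)-\ell(v)-t^TZ+\tfrac12\|t\|^2\big|\le e\|t\| .
\end{equation}
We apply this twice to $T_n=2\{\ell(\hat u)-\ell(\tilde u)\}$. Every point used
has norm $O_p(\sqrt p)$, and so lies in $B$ with probability tending to one.

First take $t=K^{1/2}\hat u_{[d]}$ and $v=\hat u-Wt\in U_0$. Since
$\ell(\tilde u)\ge\ell(v)$,
\[
T_n\le2\{\ell(v+Wt)-\ell(v)\}\le2(\|Z\|+e)\|t\|-\|t\|^2\le(\|Z\|+e)^2 .
\]
Next take $v=\tilde u$, and let $t$ have the direction of $Z$ and length
$(\|Z\|-e)_+$. Since $\ell(\hat u)\ge\ell(v+Wt)$,
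\[
T_n\ge2\{\ell(v+Wt)-\ell(v)\}\ge2(\|Z\|-e)\|t\|-\|t\|^2=(\|Z\|-e)_+^2 .
\]
Hence, with probability tending to one,
\begin{equation}\label{root}
\big|\sqrt{T_n}-\|Z\|\big|\le e=o_p(1).
\end{equation}

Finally,
\[
Z=K^{1/2}\delta+n^{-1/2}\sum_{i=1}^n\xi_i,\qquad
\xi_i=W^T\nabla\log f(V_i,\beta_0).
\]
The $\xi_i$ are iid with mean zero and covariance $I_d$, and
$E\|\xi_i\|^4\le C_3p^2/C_1^2=o(n)$ by (B). Lyapunov's central limit theorem gives
$Z-K^{1/2}\delta\to N(0,I_d)$. With $\delta=0$, this and (\ref{root}) prove Theorem
\ref{th1}. In general $K^{1/2}\delta$ is bounded and has squared length $\gamma$,
so every subsequence has a further subsequence along which it converges to some
$\mu$. Along it, both $T_n$ and $\chi^2_d(\gamma)$ converge to the continuous law
$\chi^2_d(\|\mu\|^2)$, and their distribution functions converge uniformly. This
proves Theorem \ref{th2}. \hfill$\Box$

\medskip
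\no{\bf Verification of Remark \ref{rem1}.}\quad The SCAD penalty with parameter
$a>2$ equals its maximum $(a+1)\lambda^2/2$ on $[a\lambda,\infty)$. By (H), $\ell$
and $L_n$ differ by a constant on $B$ for large $n$. With probability tending to
one, (\ref{incr}) gives $L_n(\beta)-L_n(\beta_*)\le-C_1r\|u\|/4$ for $\|u\|=r$, and
concavity extends this to $\|u\|\ge r$. The penalty of a coordinate can fall below
its value at $\beta_*$ only if it is one of the $s$ nonzero ones and moves by at
least $m/2$. The total saving in the penalty is therefore at most
\[
n(a+1)\lambda^2\sum_{j=d+1}^{d+s}\frac{|u_j|}{m\sqrt n}
\le(a+1)\lambda^2\sqrt{ns}\,\|u\|/m=o(r)\|u\| .
\]
Thus $PQ_n(\beta)<PQ_n(\beta_*)$ outside $B$. Inside $B$ every inactive coordinate
has $|\beta_j|<\lambda=\tau_n$, and can be set to zero as in Lemma \ref{lem2}.
\hfill$\Box$

\medskip
\no{\bf Verification of Remark \ref{rem2}.}\quad The proof of (\ref{root}) uses no
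bound on $d$, and uses only $\|\delta\|=O(\sqrt p)$. For iid vectors $\xi_i$ with
mean zero and covariance $I_d$, Bentkus (2003) shows that $n^{-1/2}\sum_i\xi_i$ and
$N(0,I_d)$ assign to any convex set probabilities that differ by at most an
absolute constant times $d^{1/4}E\|\xi_1\|^3/\sqrt n$. Here this is
$O(p^{7/4}/\sqrt n)=o(1)$, and we apply it to balls. The law of
$\{\chi^2_d(\gamma)\}^{1/2}$ is a Poisson mixture of central chi laws, whose
densities are uniformly bounded by Stirling's formula. The error in (\ref{root})
therefore changes the distribution function by $o(1)$, uniformly. \hfill$\Box$

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Andresen, A. and Spokoiny, V. (2014). Critical dimension in profile
semiparametric estimation. {\it Electron. J. Statist.} 8, 3077--3125.
\item Bentkus, V. (2003). On the dependence of the Berry--Esseen bound on
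dimension. {\it J. Statist. Plann. Inference} 113, 385--402.
\item Drton, M. (2009). Likelihood ratio tests and singularities.
{\it Ann. Statist.} 37, 979--1012.
\item Fan, J. and Li, R. (2001). Variable selection via nonconcave penalized
likelihood and its oracle properties. {\it J. Amer. Statist. Assoc.} 96,
1348--1360.
\item Fan, J. and Lv, J. (2011). Nonconcave penalized likelihood with
NP-dimensionality. {\it IEEE Trans. Inform. Theory} 57, 5467--5484.
\item Fan, J. and Peng, H. (2004). Nonconcave penalized likelihood with a diverging
number of parameters. {\it Ann. Statist.} 32, 928--961.
\item Jacobson, T. (2025). Strong oracle guarantees for partial penalized tests of
high-dimensional generalized linear models. {\it J. R. Stat. Soc. Ser. B} 87,
1150--1170.
\item Murphy, S. A. and van der Vaart, A. W. (1997). Semiparametric likelihood
ratio inference. {\it Ann. Statist.} 25, 1471--1509.
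\item Murphy, S. A. and van der Vaart, A. W. (2000). On profile likelihood.
{\it J. Amer. Statist. Assoc.} 95, 449--465.
\item Shi, C., Song, R., Chen, Z. and Li, R. (2019). Linear hypothesis testing for
high dimensional generalized linear models. {\it Ann. Statist.} 47, 2671--2703.
\item Spokoiny, V. (2017). Penalized maximum likelihood estimation and effective
dimension. {\it Ann. Inst. H. Poincar\'e Probab. Statist.} 53, 389--429.
\item Wang, S. and Cui, H. (2013). Partial penalized likelihood ratio test under
sparse case. arXiv:1312.3723.
\end{list}

\end{document}
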